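# A Simple Proof of the Generalization Bound for Deep CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives a short proof of the generalization bound of Zhou & Feng (2018) for deep convolutional neural networks (CNNs) with bounded, low-rank weights. The bound is $\sqrt{(\theta\varrho+\log(4/\varepsilon))/(2n)}$, where $\theta$ counts free parameters and $\varrho$ is logarithmic in the sample size $n$ and in the product of the weight magnitudes. The proof indexes the networks by a convex body in $\mathbb R^\theta$ and shrinks that body toward the worst parameter. It needs no back-propagation, covering number, union bound or chaining.

The original statement requires a correction, because its sample-size condition does not imply its conclusion. We prove the original conclusion, with its exact constants, under a corrected sample-size condition. Under the original condition, we prove it with $\varrho+11\log n$ in place of $\varrho$, and we show that a correction of order $\log n$ is unavoidable.

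## 1. Introduction

Norm-based generalization bounds for deep CNNs typically grow with the product of the layer norms, and hence exponentially with depth. The main theorem of Zhou & Feng (2018) depends only on the logarithm of this product. Its proof derives the back-propagation formulas of a CNN, estimates them through convolution and pooling, covers each set of low-rank matrices by a net, and controls three failure events. This work shows that a forward recursion and a volume comparison suffice.

Formally, the model has $l\ge1$ convolutional layers and one fully connected layer. On input $Z_0=D$ it computes
$$Z_i=\mathrm{pool}\big(\sigma(W_i\circledast Z_{i-1})\big)\quad(1\le i\le l),\qquad u=W_{l+1}\mathrm{vec}(Z_l),\qquad v=\mathrm{softmax}(u).$$
Here $\sigma$ is the sigmoid, and $\mathrm{pool}$ averages over disjoint $p\times p$ windows. Layer $i$ applies $d_i$ kernels of size $k_i\times k_i\times d_{i-1}$, with stride $s_i\le k_i$ and no padding. Its feature maps have size $r_i\times c_i$ before pooling and $\tilde r_i\times\tilde c_i$ after it. The vectorized kernels are the rows of $W_i$. Thus $W_i\in\mathbb R^{d_i\times m_i}$, where
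$$m_i=k_i^2d_{i-1}\quad(i\le l),\qquad m_{l+1}=\tilde r_l\tilde c_ld_l .$$

The loss is $\frac12\|v-y\|_2^2$. For $w=(W_1,\dots,W_{l+1})$, let $Q(w)$ be the population risk and $\widetilde Q_n(w)$ the empirical risk on an i.i.d. sample $\mathcal S$ of size $n\ge2$.

We make two contributions. First, we prove one exponential-moment inequality that yields both uniform convergence and the expected generalization bound. Its only probabilistic input is Hoeffding's lemma. Second, we give counterexamples to the literal statement of Zhou & Feng (2018) and derive two repairs from that inequality, one keeping their conclusion and one keeping their hypothesis. Their separate results on gradients and stationary points are not treated here.

## 2. Related Works

The simplest published proof we know of a bound of this type is that of Long & Sedghi (2020). They change one layer at a time to show that the loss is Lipschitz in the weights, cover the parameter set, and apply an empirical-process inequality of Giné and Guillou. Their bound has an unspecified constant and does not exploit rank. Li et al. (2018) bound the Rademacher complexity of rank-constrained ReLU networks through Lipschitz dependence on the weights. Lin & Zhang (2019) combine layerwise covers with Dudley's integral, and Ledent et al. (2025) use covers to handle approximately low-rank weights. Layerwise perturbation and low-rank factorization are standard, and we use both.

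The shrinking argument comes from a different literature. Blum & Kalai (1999) used it to analyze universal portfolios, and Hazan et al. (2007) used it in online convex optimization. Closest to our use, Lee et al. (2024) combine it with a PAC-Bayesian inequality to build confidence sequences for generalized linear models. Lemma 2 below adapts this idea to uniform deviations, and we do not claim the idea as new. Our part is a convex parametrization of the CNN that has dimension exactly $\theta$ and whose sensitivity is governed by the full product of the layer magnitudes.

## 3. Generalization Performance of Deep CNNs

Let $\Omega$ be the set of parameters satisfying the two assumptions of Zhou & Feng (2018), for given reals $b_i>0$ and integers $a_i\ge1$.

**Assumption 1.** *For $i\le l$, each row of $W_i$ has Euclidean norm at most $b_i$. Also $\|W_{l+1}\|_F\le b_{l+1}$.*

**Assumption 2.** *For $i\le l+1$, $\mathrm{rank}(W_i)\le a_i$.*

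Inputs have entries in $[-1,1]$, and labels are probability vectors. The main text of Zhou & Feng (2018) is looser on these two points, but their proof uses inputs in $[0,1]$ (their Lemma 11) and one-hot labels (their Lemma 15).

### 3.1. Generalization Error Bound for Deep CNNs

**Definition 1.** *The uniform deviation is $\Gamma=\sup_{w\in\Omega}|\widetilde Q_n(w)-Q(w)|$. The generalization error of a possibly randomized algorithm $\mathcal A$ with output $\widetilde w\in\Omega$ is $\mathbb E_{\mathcal S}\big|\mathbb E_{\mathcal A}(Q(\widetilde w)-\widetilde Q_n(\widetilde w))\big|$.*

Fix $\varepsilon\in(0,1)$. The quantities in the original bound are
$$\theta=\sum_{i=1}^{l+1}a_i(d_i+m_i+1),\qquad \Lambda=b_{l+1}\prod_{i=1}^l\frac{\sqrt{d_i}\,b_i(k_i-s_i+1)}{4p},\qquad \varrho=\log\frac{\Lambda n}{128p^2}.$$
Write
$$\Delta(\tau)=\sqrt{\frac{\theta\tau+\log(4/\varepsilon)}{2n}}.$$
Zhou & Feng (2018) assume, for a universal constant $c_{f'}$ and implicitly for $\varrho>0$, that
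$$n\ge c_{f'}\frac{l^2B^2R}{\theta\varrho\varepsilon^2},\qquad\text{where } B=b_{l+1}+\sum_{i=1}^ld_ib_i,\quad R=\max_i\sqrt{r_ic_i}.\tag{1}$$
Their Lemma 1 asserts that $\Gamma\le\Delta(\varrho)$ with probability at least $1-\varepsilon$. Their Theorem 1 deduces that the generalization error is at most $\Delta(\varrho)$.

Our analysis uses a sensitivity constant $L$, defined by
$$\mu_i=\frac{b_i\sqrt{m_i}}4,\qquad \Pi=\prod_{i=1}^{l+1}\mu_i,\qquad L=\max\{1,\Pi\}\sum_{i=1}^{l+1}(1+\mu_i).$$

**Lemma 1.** *Let $\tau\ge1$ and $\Delta=\Delta(\tau)$. If $\Delta\ge1$, or if*
$$700\,nL\Delta\le\theta e^{\tau},\tag{2}$$
*then $\mathbb P(\Gamma>\Delta)\le\varepsilon$ and $\mathbb E\,\Gamma\le\Delta$.*

The main theorem follows by choosing $\tau$.

**Theorem 1.** *In each case below, $\Gamma\le\Delta(\tau)$ with probability at least $1-\varepsilon$, and every algorithm with output in $\Omega$ satisfies*
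$$\mathbb E_{\mathcal S}\Big|\mathbb E_{\mathcal A}\big(Q(\widetilde w)-\widetilde Q_n(\widetilde w)\big)\Big|\le\sqrt{\frac{\theta\tau+\log(4/\varepsilon)}{2n}}.$$

*(a) (Original conclusion.) $\tau=\varrho$, provided that $\varrho\ge1$ and $n\ge\frac12\kappa^2\big(\theta\varrho+\log(4/\varepsilon)\big)$, where $\kappa=10^5p^2L/(\theta\Lambda)$.*

*(b) (Original hypothesis.) $\tau=\varrho+11\log n$, provided that $\varrho>0$ and (1) holds with $c_{f'}=2$.*

*(c) (Every sample size.) $\tau=\log(e+700nL/\theta)$.*

Since $\varrho$ grows like $\log n$, part (a) gives the original inequality for every architecture once $n$ is large enough. Its threshold depends on the confidence through $\log(1/\varepsilon)$ rather than $1/\varepsilon^2$. Part (b) changes only the coefficient of $\log n$, so the dependence on ranks, magnitudes, kernel sizes, strides and pooling is the original one.

### 3.2. Discussions

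The hypothesis of (b) and the conclusion of (a) cannot be combined. The following is proved in Sec. E.

**Proposition 1.** *Fix any $c_{f'}>0$ and $\varepsilon\in(0,1)$. Each of the following occurs along a sequence of networks, distributions and sample sizes $n\to\infty$ that satisfy $\varrho>0$ and (1).*

*(i) $\Delta(\varrho)\to0$, but empirical risk minimization over $\Omega$ has generalization error at least $0.08$.*

*(ii) $\theta=19$ and $\varrho=\log(2\sqrt2)>1$, but $\Gamma\ge\frac1{40}\sqrt{(\log n)/n}$ with probability tending to one.*

Part (i) refutes the literal form of the original theorem. Part (ii) shows that no universal constant factor repairs the uniform bound, and that its extra term in Theorem 1(b) is optimal up to the value $11$.

The gap lies in Step 4 of Sec. D.1 of Zhou & Feng (2018). That step needs the discretization error to be below the final bound. This is a condition on $p^2B\beta/\Lambda$, where $\beta$ is their gradient bound, and (1) does not imply it. The ratio $p^2L/\Lambda$ in part (a) plays the same role.

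## 4. Proof Roadmap

The proof has two ingredients.

Lemma 2 shrinks a convex body in $\mathbb R^\theta$ by a factor $t$ toward the point of largest deviation. The shrunken copy occupies a fraction $t^\theta$ of the volume, and the deviation is nearly maximal throughout it. So the maximum is controlled by an average, to which Hoeffding's lemma applies directly.

Lemma 3 supplies the body. Each layer is described by two low-rank factors and an offset, which take $a_id_i$, $a_im_i$ and $a_i$ coordinates. The offset records the response to the zero input. Separating it produces the full product $\Pi$, whereas a direct perturbation gives partial products that $\varrho$ does not control. All feature estimates use the maximum norm, so overlaps between patches play no role.

Even the most economical covering proof needs a perturbation estimate like Lemma 3. It must then construct and count a net, take a union bound, and integrate the tail to obtain the expectation. Lemma 2 replaces these steps.

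## 5. Conclusion

The logarithmic generalization bound for low-rank deep CNNs follows from a forward recursion, the scaling of volume, and Hoeffding's lemma. The argument recovers the original constants above an explicit sample size. Under the original sample-size condition it loses only a $\log n$ term, which uniform convergence requires.

---

# Supplementary File

## A. Structure of This Document

Sec. B lists elementary tools. Sec. C proves the two technical lemmas, and Sec. D deduces Lemma 1 and Theorem 1. Sec. E contains the counterexamples, which the proof of Theorem 1 does not use.

## B. Notations and Preliminary Tools

An unmarked norm $\|\cdot\|$ is the largest absolute entry. We regard the last layer as a convolution with a single patch.

**(T1) Hoeffding's lemma** (Hoeffding, 1963). If $X\in[0,1]$, then $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2/8}$ for all real $s$.

**(T2) Convolution.** If the rows of $W\in\mathbb R^{d_i\times m_i}$ have Euclidean norm at most $b$, then $\|W\circledast H\|\le b\sqrt{m_i}\,\|H\|$. This is Cauchy–Schwarz on each patch.

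**(T3) Sigmoid.** Put $\phi(o,h)=\sigma(o+h)-\sigma(o)$. Since $|\sigma'|\le\frac14$ and $|\sigma''|\le\frac18$,
$$|\phi(o,h)|\le\tfrac14|h|,\qquad|\phi(o',h')-\phi(o,h)|\le\tfrac14|h'-h|+\tfrac18|h|\,|o'-o|.$$

**(T4) Loss.** The loss lies in $[0,1]$ because $v$ and $y$ are probability vectors. Its derivative with respect to $u$ in direction $h$ is
$$\sum_jv_j(v_j-y_j)\Big(h_j-\sum_kv_kh_k\Big).$$
This is a covariance under $v$, so its absolute value is at most $\|v-y\|\,\|h\|\le\|h\|$. Hence the loss is $1$-Lipschitz in $u$.

## C. Technical Lemmas and Their Proofs

**Lemma 2.** *Let $K\subset\mathbb R^\theta$ be compact and convex with nonempty interior, and let $t\in(0,1]$. Let $F(x;D,y)\in[0,1]$ be continuous, and suppose that for all $x\in K$ and all $(D,y)$,*
$$|F(x';D,y)-F(x;D,y)|\le\delta\qquad\text{whenever }x'\in(1-t)x+tK.\tag{3}$$
*Let $G(x)$ be the sample mean of $F(x;\cdot)$ minus its expectation. Then for every $\lambda>0$,*
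$$\mathbb E\exp\Big(\lambda\max_K|G|\Big)\le2t^{-\theta}\exp\Big(2\lambda\delta+\frac{\lambda^2}{8n}\Big).$$

*Proof.* Let $\nu$ be the uniform probability measure on $K$. For a fixed sample, let $x$ maximize the continuous function $|G|$. The set $(1-t)x+tK$ lies in $K$ and has measure $t^\theta$. On it, $|G|\ge\max_K|G|-2\delta$. Therefore
$$t^\theta e^{\lambda(\max_K|G|-2\delta)}\le\int_K\big(e^{\lambda G}+e^{-\lambda G}\big)\,d\nu .$$
By Fubini's theorem, independence and (T1), the right side has expectation at most $2e^{\lambda^2/(8n)}$. ∎

**Lemma 3.** *There are $K$ and $F$ as in Lemma 2 such that (3) holds with $\delta=32Lt$ for every $t\in(0,1]$, and the loss of each $w\in\Omega$ equals $F(x;\cdot)$ for some $x\in K$.*

*Proof.* **Step 1. The body.** Let $K$ consist of all $x=(U_i,V_i,\xi_i)_{i\le l+1}$ such that

- $U_i\in\mathbb R^{d_i\times a_i}$ has rows of Euclidean norm at most $b_i$;
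- $V_i\in\mathbb R^{a_i\times m_i}$ has spectral norm at most $1$;
- $\xi_i\in\mathbb R^{a_i}$ has Euclidean norm at most $\sqrt{m_i}$.

This is a product of norm balls of total dimension $\theta$. Put $W_i=U_iV_i$ and $o_i=U_i\xi_i$, and read $o_i$ as one offset per channel. Starting from $H_0=D$, define
$$A_i=W_i\circledast H_{i-1},\qquad H_i=\mathrm{pool}\big(\phi(o_i,A_i)\big),\qquad u=o_{l+1}+A_{l+1}.$$
Let $F(x;D,y)$ be the loss at this $u$.

**Step 2. Every network occurs.** Given $w\in\Omega$, let the rows of $V_i$ be an orthonormal basis of the row space of $W_i$, padded with zero rows. Put $U_i=W_iV_i^\top$. Then $U_iV_i=W_i$, and $U_i$ has the same row norms as $W_i$.

Let $\bar Z_i$ be the features of $w$ on the zero input. Each of their channels is spatially constant, so all patches entering layer $i$ equal one vector $z_i\in[0,1]^{m_i}$. Take $\xi_i=V_iz_i$. Then $x\in K$ and $o_i=W_iz_i$. Induction gives $H_i=Z_i-\bar Z_i$, so $u$ is the logit vector of $w$.

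**Step 3. Perturbation.** Let $x'\in(1-t)x+tK$, and mark its quantities with primes. Each block of $x$ moves by at most $2t$ times the radius of its ball. The identity $U'V'-UV=(U'-U)V'+U(V'-V)$ shows that the rows of $W_i'-W_i$ have Euclidean norm at most $4tb_i$. The same identity with $\xi$ in place of $V$ gives $\|o_i'-o_i\|\le16t\mu_i$.

Write $\pi_i=\mu_1\cdots\mu_i$ and $\eta_i=\|A_i'-A_i\|$. Pooling does not increase the maximum norm, so (T2) and (T3) give $\|A_i\|\le4\pi_i$ and $\|H_i\|\le\pi_i$ by induction. They also give $\eta_1\le16t\pi_1$ and
$$\begin{aligned}\eta_{i+1}&\le16t\mu_{i+1}\|H_i\|+4\mu_{i+1}\|H_i'-H_i\|\\&\le16t\pi_{i+1}+4\mu_{i+1}\Big(\tfrac14\eta_i+\tfrac18\cdot4\pi_i\cdot16t\mu_i\Big).\end{aligned}$$
That is, $\eta_{i+1}/\pi_{i+1}\le\eta_i/\pi_i+(16+32\mu_i)t$. Summing over $i$,
$$\|u'-u\|\le16t\mu_{l+1}+t\,\Pi\Big(16(l+1)+32\sum_{i=1}^l\mu_i\Big)\le32Lt.$$
Now (T4) gives (3). ∎

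## D. Proofs of Main Theorems

### D.1. Proof of Lemma 1

Since $\Gamma\le1$, the case $\Delta\ge1$ is trivial. Otherwise apply Lemmas 2 and 3 with $t=e^{1-\tau}$ and $\lambda=4n\Delta$. As $256e<700$, condition (2) gives $2\lambda\delta=256e\,nL\Delta e^{-\tau}\le\theta$. Since $\Gamma\le\max_K|G|$,
$$\mathbb Ee^{\lambda(\Gamma-\Delta)}\le2\exp\big(\theta(\tau-1)+\theta-2n\Delta^2\big)=\varepsilon/2 .$$
Markov's inequality gives $\mathbb P(\Gamma>\Delta)\le\varepsilon$, and Jensen's inequality gives $\mathbb E\,\Gamma\le\Delta$. ∎

### D.2. Proof of Theorem 1

The generalization error is at most $\mathbb E\,\Gamma$, and $\tau\ge1$ in all three cases. By Lemma 1 it suffices to verify (2) when $\Delta=\Delta(\tau)<1$.

**Part (a).** The hypothesis says $\kappa\Delta\le1$. Thus $700nL\Delta\le700n\theta\Lambda/(10^5p^2)\le\theta e^\varrho$.

**Part (b).** From $\Delta<1$ and $\tau>2$ we get $\theta\varrho<2n$ and $\theta\le n$. So (1) gives $B^2R\le n^2$. By definition, $m_i\le\theta$ and $6\le3(l+1)\le\theta$. Hence $\sum_i\mu_i\le B\sqrt\theta/4$ and
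$$\sum_i(1+\mu_i)\le\frac\theta3+\frac{n\sqrt\theta}4\le\frac{n\theta}6 .$$
Because $700<6\cdot128$, condition (2) follows once we show
$$\max\{1,\Pi\}\le e^\varrho n^9/128.\tag{4}$$
This is clear if $\Pi\le1$. Otherwise some $\mu_i>1$, so $B^2\theta>16$ and $R\le n^3/16$.

For $2\le i\le l$ we have $k_i\le s_i(k_i-s_i+1)$ and $\tilde r_{i-1}\ge s_ir_i\ge ps_i\tilde r_i$, and likewise for columns. Therefore
$$\frac\Pi\Lambda=\frac{\sqrt{d_0\tilde r_l\tilde c_l}}4\prod_{i=1}^l\frac{pk_i}{k_i-s_i+1}\le\frac{pk_1\sqrt{d_0\tilde r_1\tilde c_1}}4\le\frac{\sqrt{m_1}\,R}4 .$$
Substituting $\Lambda=128p^2e^\varrho/n$, $p\le R$ and $\sqrt{m_1}\le n$ gives $\Pi\le32e^\varrho R^3\le e^\varrho n^9/128$. This proves (4).

**Part (c).** Here $\theta e^\tau\ge700nL\ge700nL\Delta$. ∎

## E. Proof of Proposition 1

Both examples have $l=1$, $d_0=1$, two classes and $k_1=s_1$. The input is a $p\times p$ array of disjoint patches, so pooling leaves one number per channel. The loss equals $(v_1-y_1)^2$. Let $N\to\infty$, and put $\gamma=\frac14-(1+e)^{-2}>0.17$.

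**Part (i).** Take
$$d_1=a_1=a_2=1,\quad p=N^3,\quad k_1=N^9,\quad n=512N^8,\quad b_1=N,\quad b_2=e^{N^7/\theta},$$
where $\theta=N^{18}+6$. Then $\theta\varrho=N^7$, so $\Delta(\varrho)\to0$. Also $B^2R=O(N^{14})=o(n\theta\varrho)$, so (1) holds for large $N$.

Let all patches of an input be equal, with ones in a single uniformly random row and zeros elsewhere. Let the label be an independent fair coin. Then $Q(w)\ge\frac14$ for every $w$.

An example shares its row with another example with probability at most $n/k_1\to0$. Give the kernel the entries $N/k_1$ in rows used by examples of the first class, and $-N/k_1$ elsewhere. Take $W_2=(1,0)^\top$. These weights lie in $\Omega$.

An example with an unshared row has pre-activation $N$ or $-N$ according to its class. Its loss accordingly tends to $\frac14-\gamma$ or $\frac14$. Hence $\mathbb E\min_\Omega\widetilde Q_n\le\frac14-\frac\gamma2+o(1)$. Every empirical risk minimizer therefore has generalization error at least $\frac\gamma2-o(1)$, which exceeds $0.08$ for large $N$.

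**Part (ii).** Take
$$k_1=d_1=a_1=2,\quad a_2=1,\quad p=N^4,\quad n=256N^9,\quad b_1=2N^2,\quad b_2=2N.$$
Then $\theta=19$ and $\varrho=\log(2\sqrt2)$. Also $B^2R=O(N^8)=o(n)$, so (1) holds for large $N$.

The label is always $(1,0)$. To generate an input, draw independent fair bits $\omega_1,\dots,\omega_N$ and split the patches into $N$ equal groups. Every patch in group $q$ is $(1,q\omega_q/N,0,0)$.

For $1\le j\le N$, use the two kernels $\big(N(-j\pm\frac12),N^2,0,0\big)$, and let $W_2$ have rows $(N,-N)$ and $(0,0)$. These weights lie in $\Omega$. On group $q$, the difference of the two activations is
$$\sigma\big(N(q\omega_q-j+\tfrac12)\big)-\sigma\big(N(q\omega_q-j-\tfrac12)\big)=\mathbf 1\{q\omega_q=j\}+O(e^{-N/2}).$$
Thus $u=\big(\omega_j+O(Ne^{-N/2}),\,0\big)$, and the loss is $\frac14-\gamma\omega_j+O(Ne^{-N/2})$. Writing $\bar\omega_j$ for the sample mean of bit $j$, we obtain
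$$\Gamma\ge\gamma\max_j\big|\bar\omega_j-\tfrac12\big|-O(Ne^{-N/2}).$$

By the Berry–Esseen theorem (Feller, 1971, Sec. XVI.5), the distribution function of $2\sqrt n(\bar\omega_j-\frac12)$ is uniformly within $O(n^{-1/2})$ of the standard normal one. Each of these $N$ independent variables therefore exceeds $\sqrt{\log N}$ with probability $N^{-1/2+o(1)}$. With probability tending to one, at least one of them does. Since $\log N\sim\frac19\log n$, on that event
$$\Gamma\ge\Big(\frac\gamma6-o(1)\Big)\sqrt{\frac{\log n}n}\ge\frac1{40}\sqrt{\frac{\log n}n}$$
for large $N$. ∎
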